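# One Fixed-Budget Algorithm Matches Fixed Confidence at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-confidence (FC) algorithm for pure exploration is told an accuracy $\varepsilon$ and a failure rate $\delta$. A fixed-budget (FB) algorithm is told neither. Balagopalan et al. (2026) reduced FB to FC for the exact identification of a unique best arm, and asked whether an $\varepsilon$-accurate FC algorithm can be turned into one FB algorithm with a guarantee for every $\varepsilon$. We give such a black-box reduction for every problem in which the learner can simulate a penalty on all answers but one. This covers unstructured, linear and combinatorial bandits and game trees, with no assumption on the tails of the noise. The reduction never estimates the value of an answer. It pays logarithmic factors times the largest FC complexity among nearby penalized instances, and it works even from an FC guarantee at one constant confidence level. In Gaussian linear bandits, the complexity of the true instance suffices. Under arbitrary structure with sub-Gaussian rewards, it suffices up to an additive $\varepsilon^{-2}$. We prove that neither correction can be removed. In particular, in game trees, FB at all accuracies can be harder than FC by a factor linear in the number of leaves.

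## 1. Introduction

In pure exploration, a learner samples noisy arms and then recommends an answer, such as an arm, a subset, a move or a policy. In the fixed-confidence setting (FC) (Even-Dar et al., 2006), it samples until it can vouch for its answer. In the fixed-budget setting (FB) (Audibert et al., 2010), it gets $B$ samples and vouches for nothing.

Balagopalan et al. (2026) connected the two. Their meta algorithm FC2FB turns an FC algorithm with sample complexity $A\ln(1/\delta)+C$ into an FB algorithm with error probability $\exp(-\Omega(B/(A\ln B)))$. It needs a unique best arm, and its guarantee is empty until the budget resolves the smallest gap.

Large problems usually have near ties, so FC results for them often ask only for an $\varepsilon$-good answer. The FB counterpart is a bound on the whole distribution of the output's suboptimality $\Delta(\hat z)$:
$$\mathbb P(\Delta(\hat z)>\varepsilon)\le 3\exp(-B/H_\varepsilon)\quad\text{for all }\varepsilon\text{ simultaneously.}\tag{1}$$
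Zhao et al. (2023) proved a bound of this kind for unstructured bandits, and later ones have been obtained one problem at a time. Balagopalan et al. left the general case open, together with the analogous question for simple regret:

> *Can an FC algorithm that is told $\varepsilon$ and $\delta$ be turned into a single FB algorithm that matches it for all $\varepsilon$ and $\delta$?*

The difficulty is that FC runs are no longer ordered by quality. One budget buys either a precise but unreliable answer or a coarse but reliable one, and (1) asks for an answer with both virtues. Voting does not help, since correct runs need not agree. Measuring the candidates directly may cost far more than the FC algorithm does, or require knowledge of the noise that a black-box reduction lacks.

We show that the answer is no in general, and yes for the three classes in Table 1.

| Problem class | $H_\varepsilon$, up to logarithms | Upper bound | Correction is necessary |
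|---|---|---|---|
| Penalizable, any noise | $\Lambda\sup_{\nu'\in N_\varepsilon(\nu)}A_{\varepsilon/(4\Lambda)}(\nu')$ | Theorem 3.6 | Theorem 6.2 (the supremum) |
| Gaussian linear | $A_{\varepsilon/3}(\nu)$ | Theorem 5.1 | (none is needed) |
| Any structure, sub-Gaussian rewards | $A_{\varepsilon/2}(\nu)+\varepsilon^{-2}$ | Theorem 5.2 | Theorem 6.1 |

*Table 1. The FC algorithm uses $A_\varepsilon(\nu)\ln(1/\delta)+C_\varepsilon(\nu)$ samples on instance $\nu$. The neighborhood $N_\varepsilon(\nu)$ and the factor $\Lambda$ are defined in Section 3. We have $\Lambda=2$ for unstructured bandits and trees, and $\Lambda=O(\ln d)$ for combinatorial bandits on $d$ items.*

The first row is our main result. We penalize every answer except the current one, rerun the FC algorithm, and see how large a penalty it is willing to pay. A large payment proves that its output beats the current answer. Small payments at every penalty level prove that the current answer is nearly optimal. This makes the FC algorithm into a procedure that, with high probability, does no harm, and such procedures can be chained in increasing order of reliability.

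Section 3 gives the reduction, and Section 4 extends it to FC algorithms with a guarantee at one confidence level. Sections 5 and 6 complete Table 1, and Section 7 gives applications. Further related work is in Appendix A.

## 2. Preliminaries

**Notations.** We write $a\vee b=\max\{a,b\}$. An accuracy is *dyadic* if it equals $2^{-k}$ for an integer $k\ge0$. FB guarantees are stated for dyadic accuracies, and rounding down extends them to all of $(0,1]$. The notation $\tilde O(x)$ hides factors polylogarithmic in $x$ and $1/\varepsilon$. It hides no dependence on $B$ unless we say so.

**The structured identification problem.** An instance $\nu$ belongs to a known class $\mathcal M$ and specifies the distributions of $K$ arms. Each pull returns an independent observation. There is a finite answer set $\mathcal Z$. Answer $z$ has value $v_\nu(z)$ and gap $\Delta(z)=\max_y v_\nu(y)-v_\nu(z)$, and it is *$\varepsilon$-good* if $\Delta(z)\le\varepsilon$. Ties are allowed. In best-arm identification, the answers are the arms and the values are their means.

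**The fixed-budget setting.** The learner receives $B$, makes at most $B$ adaptive pulls, and outputs $\hat z$. Its simple regret is $\mathbb E\Delta(\hat z)$.

**The fixed-confidence setting.** An algorithm $\mathcal A(\varepsilon,\delta)$ stops at a time $\tau$ and outputs $\hat z$. It has sample complexity $T$ if, for all $\nu\in\mathcal M$,
$$\mathbb P(\tau<\infty,\ \Delta(\hat z)>\varepsilon)\le\delta,\qquad \mathbb P(\tau>T(\nu,\varepsilon,\delta))\le\delta.\tag{2}$$
Adapting the terms of Balagopalan et al., we call it *strong* if (2) holds for all $\varepsilon,\delta$ with $T=A_\varepsilon(\nu)\ln(1/\delta)+C_\varepsilon(\nu)$, where $A_\varepsilon,C_\varepsilon\ge0$. We call it *weak* if (2) holds for all $\varepsilon$ at $\delta=1/100$, and then write $T(\nu,\varepsilon)$. By Markov's inequality, a bound on $\mathbb E\tau$ gives a weak guarantee. Our reductions do not know $T$, and every call to a subroutine uses fresh samples.

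## 3. From Fixed Confidence to Fixed Budget at Every Accuracy

Let $w_k=(k+1)(k+2)$, so that $\sum_{k\ge0}1/w_k=1$.

**Warm up: simple regret.** The expected gap can be controlled without any structure, because tying $\delta$ to $\varepsilon$ orders the runs. For $k=0,1,\dots$ with $w_k\le B$, run $\mathcal A(2^{-k},2^{-k-1})$ for at most $\lfloor B/w_k\rfloor$ pulls. Output the answer of the last run that stopped, or any answer if none did.

**Proposition 3.1.** *Suppose that all gaps are at most $1$. If $\varepsilon=2^{-k}$ and $B\ge w_k(T(\nu,\varepsilon,\varepsilon/2)+1)$, then $\mathbb E\Delta(\hat z)\le3\varepsilon$.*

*Proof.* Run $k$ fails to stop with probability at most $\varepsilon/2$. Some run $j\ge k$ errs with probability at most $\varepsilon$. Otherwise the output is $\varepsilon$-good. ∎

This argument does not give (1), since it makes a large gap hardly less likely than a small one.

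**The Ratchet algorithm.** To control the whole tail, we use subroutines that take the current answer as an input.

**Definition 3.2 (Improver).** An improver $\mathcal I(z,\varepsilon,\delta,b)$ makes at most $b$ pulls and outputs an answer $z'$. It has *cost* $U$ if the following hold for every instance and every input.

- *Safety:* $\mathbb P(\Delta(z')>\Delta(z))\le\delta$.
- *Progress:* if $b\ge U(\nu,\varepsilon,\delta)$, then $\mathbb P(\Delta(z')>\varepsilon)\le\delta$.

> **Algorithm 1: Ratchet**
>
> **Input:** budget $B$, improver $\mathcal I$.
>
> 1. Let $z$ be any answer.
> 2. For $r=\lfloor\log_2B\rfloor,\dots,2,1$, and for each $k\ge0$ such that $b_{r,k}:=\lfloor B/(r(r+1)w_k)\rfloor\ge1$, set
> $$z\leftarrow\mathcal I\big(z,\ 2^{-k},\ e^{-B/2^r}/w_k,\ b_{r,k}\big).$$
> 3. Output $\hat z=z$.

**Theorem 3.3 (Error probability of Ratchet).** *Ratchet makes at most $B$ pulls. Fix $\nu$ and $\varepsilon=2^{-k}$. Suppose that $U(\nu,\varepsilon,\delta)\le A\ln(1/\delta)+C$ for all $\delta\ge e^{-B}/w_k$, where $A\ge1$ and $C\ge0$. Then there is $\ell=O(w_k\ln^2(Aw_k))$, depending only on $A$ and $k$, such that*
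$$B\ge2\ell(A\ln w_k+C+1)\quad\Longrightarrow\quad\mathbb P(\Delta(\hat z)>\varepsilon)\le3\exp\Big(-\frac{B}{4\ell A}\Big).$$

The proof is in Appendix B. An exact FC algorithm is already an improver: run it at level $\delta/2$ and keep $z$ if it does not stop in time. In that case the proof with $k=0$ bounds the misidentification probability by $3\exp(-B/O(A\ln^2(2A)))$. This recovers the conclusion of FC2FB, with a rate that is exponential in $B$.

**Penalizable problems.** An $\varepsilon$-accurate algorithm is not safe, since it may replace an excellent answer by one that is only $\varepsilon$-good. The following property lets us make it safe.

**Definition 3.4 (Penalizable problem).** A problem is *$\kappa$-penalizable* if each answer $z$ has a known penalty $p_z:\mathcal Z\to\mathbb R$, with $p_z(z)=0$ and $p_z(y)\in[1,\kappa]$ for $y\ne z$, such that the following holds. For all $\nu\in\mathcal M$ and $t\in[0,1]$ there is an instance $\nu^{z,t}\in\mathcal M$, with $\nu^{z,0}=\nu$, for which:

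1. a pull of $\nu^{z,t}$ can be simulated from one pull of $\nu$, without knowing $\nu$;
2. its values are $c\,(v_\nu(y)-t\,p_z(y))+c'$, for some $c\in[1/2,1]$ and $c'$ that do not depend on $y$.

We set $\Lambda=2+\lfloor\log_2\kappa\rfloor$. Here are the main examples.

- *Unstructured bandits* whose reward classes are closed under shifts. Add $t$ to the rewards of arm $z$, so that $\kappa=1$. For rewards in $[0,1]$, also divide all rewards by $1+t$. The value may be the mean, a quantile or a conditional value at risk.
- *Game trees*, where the arms are leaves and the answers are moves at the root. Do the same to every leaf below move $z$. Again $\kappa=1$.
- *Linear and combinatorial bandits.* Arm $i$ returns $\langle x_i,\theta\rangle$ plus noise whose law does not depend on $\theta\in\mathbb R^d$. The answers are the vertices of a polytope, with $v(z)=\langle z,\theta\rangle$. Adding $t\langle x_i,u_z\rangle$ to each reward of arm $i$ gives $p_z(y)=\langle u_z,z-y\rangle$. For $\mathcal Z\subseteq\{0,1\}^d$, the choice $u_z=2z-\mathbf 1$ gives the Hamming distance, so $\kappa\le d$. For unit vectors at pairwise distance at least $s$, the choice $u_z=2z/s^2$ gives $\kappa\le4/s^2$.

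From now on, $\Delta$ denotes gaps in the true instance $\nu$. Define
$$g_z(t)=\min_y\{\Delta(y)+t\,p_z(y)\},\qquad N_\varepsilon(\nu)=\{\nu^{z,t}:\ z\in\mathcal Z,\ t\le\varepsilon,\ g_z(t)\le\varepsilon\}.$$
The gap of $y$ in $\nu^{z,t}$ is $c\,(\Delta(y)+t\,p_z(y)-g_z(t))$. Hence the gaps $\Delta'$ of any instance in $N_\varepsilon(\nu)$ satisfy
$$\Delta'(y)\ge(\Delta(y)-\varepsilon)/2.\tag{3}$$

The concave function $g_z$ rises from $0$ to $\Delta(z)$ on $[0,\infty)$. Its slope at $t$ is the penalty of the answer that is optimal at $t$. The learner knows the penalties, so it can follow this slope without seeing any value. The next lemma shows that approximately optimal answers are enough.

**Lemma 3.5 (Envelope lemma).** *Fix $z$, $\alpha>0$ and $\beta\in(0,1/2]$. Let $t_j=2^{j-1}\beta/\kappa$, so that $t_\Lambda\in(\beta,2\beta]$. Fix $i\le\Lambda$, and for each $j\le i$ let $y_j$ be $(\alpha/2)$-good in $\nu^{z,t_j}$. Call $y_j$ **costly** if $t_jp_z(y_j)>\beta$, and **cheap** otherwise. If $y_1,\dots,y_{i-1}$ are cheap, then:*

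- *(a) $g_z(t_i)$ and $\Delta(y_i)$ are at most $i(\alpha+\beta)$;*
- *(b) if $y_i$ is costly, then $\Delta(y_i)<\Delta(z)+\alpha-\beta$;*
- *(c) if $i=\Lambda$ and $y_i$ is cheap, then $y_i=z$.*

*Proof.* Since $c\ge1/2$, for every $j\le i$ we have
$$\Delta(y_j)+t_jp_z(y_j)\le g_z(t_j)+\alpha.\tag{4}$$
Evaluating the minimum in $g_z$ at an optimal answer gives $g_z(t_1)\le\kappa t_1=\beta$. If $y_j$ is cheap, then by (4),
$$g_z(2t_j)\le\Delta(y_j)+2t_jp_z(y_j)\le g_z(t_j)+\alpha+\beta.$$
By induction, $g_z(t_i)+\alpha\le i(\alpha+\beta)$. With (4), this gives (a). Part (b) follows from (4) and $g_z(t_i)\le\Delta(z)$. For (c), a cheap $y_\Lambda$ has $p_z(y_\Lambda)\le\beta/t_\Lambda<1$, so it equals $z$. ∎

> **Algorithm 2: Challenge**
>
> **Input:** $z,\varepsilon,\delta,b$, and an FC algorithm $\mathcal A$.
>
> 1. Set $\alpha=\varepsilon/(2\Lambda)$ and $t_i=2^{i-1}\alpha/\kappa$.
> 2. For $i=1,\dots,\Lambda$: run $\mathcal A(\alpha/2,\ \delta/(2\Lambda))$ on $\nu^{z,t_i}$ to get $y_i$. If $t_ip_z(y_i)>\alpha$, return $y_i$.
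> 3. Return $z$.
>
> If a pull would exceed the total limit $b$, stop and return $z$.

**Theorem 3.6 (Main reduction).** *In a $\kappa$-penalizable problem, Challenge is an improver with cost*
$$U(\nu,\varepsilon,\delta)=\Lambda\sup_{\nu'\in N_\varepsilon(\nu)}T\Big(\nu',\frac{\varepsilon}{4\Lambda},\frac{\delta}{2\Lambda}\Big).$$
*Suppose that $\mathcal A$ is strong, and let*
$$\bar A=1\vee\Lambda\sup_{N_\varepsilon(\nu)}A_{\varepsilon/(4\Lambda)},\qquad\bar C=\Lambda\sup_{N_\varepsilon(\nu)}C_{\varepsilon/(4\Lambda)}+\bar A\ln(2\Lambda).$$
*Then Ratchet with Challenge satisfies, for every $\nu$ and every dyadic $\varepsilon$ simultaneously,*
$$B\ge\tilde O(\bar A+\bar C)\quad\Longrightarrow\quad\mathbb P(\Delta(\hat z)>\varepsilon)\le3\exp\big(-B/\tilde O(\bar A)\big).$$

*Proof.* Imagine all $\Lambda$ calls run without a limit, on independent samples. With probability at least $1-\delta/2$, every answer they return is $(\alpha/2)$-good in its own instance. On this event, Lemma 3.5 applies with $\beta=\alpha$. The output is either $z$ or a costly $y_i$, which is better than $z$ by (b). This proves safety.

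Now let $b\ge U$. Except with a further probability $\delta/2$, every call whose instance lies in $N_\varepsilon(\nu)$ stops within $U/\Lambda$ pulls. Call $i$ is made only after $i-1$ cheap answers. By (a), $g_z(t_i)\le2\Lambda\alpha=\varepsilon$, and also $t_i\le2\alpha\le\varepsilon$. So every call that is made runs on an instance in $N_\varepsilon(\nu)$, and the limit is never exceeded. By (c), the output is the last $y_i$ computed. By (a), it is $\varepsilon$-good. This proves progress.

The final claim follows from Theorem 3.3. ∎

The supremum costs little for the usual guarantees. It is free for worst-case bounds. For gap-dependent bounds, (3) gives
$$\Delta'(y)+\frac{\varepsilon}{4\Lambda}\ge\frac{\Delta(y)+\varepsilon}{8\Lambda},$$
so each term of the form $(\Delta(y)+\varepsilon)^{-2}$ grows by a factor of at most $64\Lambda^2$.

## 4. From Weak Fixed-Confidence Algorithms to Improvers

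With a unique correct answer, a weak algorithm can be amplified by a vote, as in the FCW2S algorithm of Balagopalan et al. With many correct answers, no two runs need agree. They can still vote on one bit: whether the answer was costly. By Lemma 3.5, this bit carries information about $\Delta(z)$ whichever answer produced it.

**Theorem 4.1 (Weak algorithms suffice).** *In a $\kappa$-penalizable problem, every weak FC algorithm yields an improver with cost*
$$U(\nu,\varepsilon,\delta)=O\big(\Lambda\ln\Lambda\cdot L\ln^3L\big)\cdot\sup_{\nu'\in N_\varepsilon(\nu)}T\Big(\nu',\frac{\varepsilon}{8\Lambda^2}\Big),\qquad L=\ln\frac{16}{\delta}.$$

The proof is in Appendix C. In Theorem 3.3 we have $L\le B+\ln(16w_k)$. Thus Ratchet attains (1) with $H_\varepsilon$ at most the supremum above (or $1$, if that is larger), times $\Lambda\ln\Lambda$ and logarithmic factors that now include $\ln B$.

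## 5. Improvers from Duels

When the noise is known, we can instead compare the FC output $y$ with the current answer $z$, and switch only if $y$ wins significantly. Such a duel is always safe, so the only question is its cost. In Gaussian linear bandits, the correctness of the FC algorithm forces the duel to be affordable.

**Theorem 5.1 (Gaussian linear bandits).** *Let $x_1,\dots,x_K$ span $\mathbb R^d$. Let arm $i$ have law $\mathcal N(\langle x_i,\theta\rangle,1)$, where $\theta$ ranges over $\mathbb R^d$. Let $\mathcal Z\subset\mathbb R^d$ be finite, with $v(z)=\langle z,\theta\rangle$. Every FC algorithm yields an improver with cost*
$$U(\theta,\varepsilon,\delta)=400\,T(\theta,\varepsilon/3,\delta/100)+2d+2.$$

No regularity of $T$ is needed. Known heterogeneous variances are included, by rescaling the arms.

**Theorem 5.2 (Arbitrary structure).** *Suppose that every answer $z$ has an arm whose observation includes a $1$-sub-Gaussian reward with mean $v_\nu(z)$. For any class $\mathcal M$, every FC algorithm yields an improver with cost*
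$$U(\nu,\varepsilon,\delta)=2\,T(\nu,\varepsilon/2,\delta/4)+260\,\varepsilon^{-2}\ln(4/\delta).$$

This covers unimodal and Lipschitz bandits. It also covers episodic reinforcement learning with returns in $[0,1]$ and a finite policy class, where the arms are policies.

The safety of a duel does not rely on the FC algorithm being correct. This gives a statement in both directions: FB is equivalent to FC under a promise on the complexity.

**Corollary 5.3.** *In the setting of Theorem 5.2, let $H_\varepsilon(\nu)\ge\varepsilon^{-2}$ be any function. Consider the following two statements.*

- *(FB) One FB algorithm satisfies (1) for all $\nu$, $B$ and dyadic $\varepsilon$.*
- *(FC) For all dyadic $\varepsilon$, all $\delta$ and all $h>0$, some algorithm stops within $\lceil h\ln(3/\delta)\rceil$ pulls and returns an $\varepsilon$-good answer with probability at least $1-\delta$ on every $\nu$ with $H_\varepsilon(\nu)\le h$.*

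*Then (FB) implies (FC), and (FC) implies (FB) with $\tilde O(H_{\varepsilon/2})$ in place of $H_\varepsilon$.*

The proofs are in Appendix D.

## 6. Limits of the Conversion

Without assumptions, the open question has a negative answer. Both theorems below apply to any FB algorithm that finds the best answer of a particular instance $\nu'$ with probability at least $1/2$. An algorithm that satisfies (1) with finite $H_\varepsilon$ does so for all large $B$.

**Theorem 6.1 (The additive term is necessary).** *Let $\gamma\in(0,1]$ and $D\ge2$. There is a class $\{\nu,\nu'\}$ of two-armed unit-variance Gaussian bandits with the following properties.*

1. *A strong FC algorithm makes no pulls at all when $\varepsilon\ge\gamma/D$.*
2. *Every FB algorithm as above has $\mathbb P_\nu(\Delta(\hat z)=\gamma)\ge\frac14e^{-4\gamma^2B}$.*

**Theorem 6.2 (The supremum is necessary).** *Consider a max–min tree with two moves. Move 1 has $n$ leaves and is worth their smallest mean, and move 2 has one leaf. The leaves are unit-variance Gaussians with arbitrary means, so the problem is $1$-penalizable. There are instances $\nu',\nu_1,\dots,\nu_n$ with the following properties.*

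1. *A strong FC algorithm has $T(\nu_j,\varepsilon,\delta)=O(\varepsilon^{-2}\ln(8/\delta))$ for all $j$, $\varepsilon\le1$ and $\delta$.*
2. *Every FB algorithm as above has $\max_j\mathbb P_{\nu_j}(\Delta(\hat z)=1)\ge\frac14e^{-5B/n}$.*

At constant accuracy, FC therefore has complexity $O(1)$ on every $\nu_j$, while (1) forces complexity $\Omega(n)$ on one of them. The proofs are in Appendix E.

## 7. Applications

To our knowledge, no FB guarantee of the form (1) with the following complexities was known.

### 7.1 Unknown variances, from an exact algorithm

Let the rewards lie in $[0,1]$, with unknown variances $\sigma_i^2$ and gaps $\Delta_i$. Lu et al. (2021) identify a unique best arm with probability $1-\delta$ using
$$O\Big(\sum_i\Big(\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\Big)\Big(\ln\frac1\delta+\ln\Big(e+\ln\frac1{\Delta_i}\Big)\Big)\Big)$$
pulls, where the best arm is assigned the smallest positive gap. Their algorithm takes no accuracy as input, but it is enough for us.

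**Corollary 7.1.** *Let $V_\varepsilon=\sum_i\big(\sigma_i^2(\Delta_i\vee\varepsilon)^{-2}+(\Delta_i\vee\varepsilon)^{-1}\big)$, where optimal arms have gap $0$. One FB algorithm satisfies (1) with $H_\varepsilon=\tilde O(V_\varepsilon)$, where the hidden logarithms include $\ln B$.*

*Proof.* We build a weak algorithm. Draw independent exponential variables $\xi_i$ with mean $s=\varepsilon/\ln(400K)$. If some $\xi_i>\varepsilon$, which has probability at most $1/400$, output any arm. Otherwise run the exact algorithm at level $1/400$, replacing each reward $X$ of arm $i$ by $(X+\xi_i)/2$. The best perturbed arm is $\varepsilon$-good.

By memorylessness, the probability that arm $i$ leads by more than $x$, before the division by $2$, is at least $e^{-x/s}$ times the probability that it leads. Summing over $i$, the lead exceeds $s/400$ with probability at least $1-1/400$. All perturbed gaps are then at least $\frac12\max\{\Delta_i-\varepsilon,\ s/400\}$. Since $V_\varepsilon\ge K$, this gives $T(\nu,\varepsilon)=\tilde O(V_\varepsilon)$.

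Penalizing does not increase the variances. So (3) and Theorems 4.1 and 3.3 finish the proof. For budgets below the threshold of Theorem 3.3, the bound is trivial once $H_\varepsilon$ is at least that threshold. ∎

### 7.2 Linear bandits

In the setting of Theorem 5.1, assume that the gaps are at most $1$. Let $V(\lambda)=\sum_i\lambda_ix_ix_i^\top$ for a probability vector $\lambda$, and define
$$\rho_\varepsilon=1\vee\inf_\lambda\max_{y,z\in\mathcal Z}\frac{\|y-z\|^2_{V(\lambda)^{-1}}}{(\varepsilon+\Delta(y)+\Delta(z))^2}.$$

**Corollary 7.2.** *One FB algorithm satisfies (1) with $H_\varepsilon=\tilde O(\rho_\varepsilon)$ whenever $B\ge\tilde O(\rho_\varepsilon\ln|\mathcal Z|+K)$.*

*Proof.* Use phased elimination as in Fiez et al. (2019). Phase $s=1,\dots,\lceil\log_2(2/\varepsilon)\rceil$ uses an optimal design to estimate all differences between surviving answers to within $2^{-s}$, with failure probability $\delta/(s(s+1))$. It drops every answer that appears worse than another by more than $2^{-s}$.

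When the estimates are accurate, optimal answers survive, and the survivors of phase $s$ have gap at most $2^{1-s}$. So for answers entering phase $s$, the denominator in $\rho_\varepsilon$ is at most $(12\cdot2^{-s})^2$. The phase then costs $O(\rho_\varepsilon\ln(|\mathcal Z|s/\delta))+K$ pulls. Apply Theorems 5.1 and 3.3. ∎

### 7.3 Game trees of any depth

Consider a minimax tree with $K$ leaves and rewards in $[0,1]$. Let $\Gamma_i$ be the largest change of value along an edge on the path from the root to leaf $i$, and let $G_\varepsilon=\sum_i(\Gamma_i\vee\varepsilon)^{-2}$. By Kaufmann and Koolen (2017, Theorem 3), UGapE-MCTS satisfies (2) with $T=O(G_\varepsilon\ln(K\ln(3/\varepsilon)/\delta))$.

**Corollary 7.3.** *For trees of any depth, one FB algorithm satisfies (1) with $H_\varepsilon=\tilde O(G_\varepsilon)$.*

*Proof.* A penalty $t\le\varepsilon$ alters the changes of value only on the edges at the root, by at most $\varepsilon$. The rescaling multiplies all of them by at least $1/2$. Since $\max\{(x-\varepsilon)/2,\ \varepsilon/8\}\ge(x\vee\varepsilon)/10$, we have $G_{\varepsilon/8}(\nu')\le100\,G_\varepsilon(\nu)$ on $N_\varepsilon(\nu)$. Apply Theorem 3.6 with $\Lambda=2$, using $G_\varepsilon\ge K$. Small budgets are handled as in Corollary 7.1. ∎

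## 8. Conclusion

We have shown that one FB algorithm can match an FC algorithm at all accuracies in penalizable problems, in Gaussian linear bandits, and in sub-Gaussian bandits with any structure. The corrections in the first and last cases cannot be removed.

Three questions remain. We have not optimized the logarithmic factors, and we do not know whether the factor $\Lambda$ in the accuracy is necessary. Our reductions do not reuse samples between calls. Finally, when many arms are good, Zhao et al. (2023) obtain rates that no FC algorithm can certify, so converting such an algorithm does not recover them. Corollary 5.3 allows uncertifiable rates when duels are available, and we have no analogue of it for general penalizable problems.

# Appendix

## A. Related Work

The closest work is Balagopalan et al. (2026). From it we take the question, the distinction between strong and weak algorithms, and the idea of truncated runs on a geometric grid of values of $\ln(1/\delta)$. FC2FB starts with the most reliable run and returns the first answer it gets. Ratchet goes in the opposite order and passes an answer from each run to the next.

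Guarantees for all $\varepsilon$ have been proved for specific algorithms in unstructured bandits (Zhao et al., 2023; Jourdan et al., 2023), max–min trees (Li et al., 2026) and tabular reinforcement learning (Kim et al., 2026). Katz-Samuels and Jamieson (2020) study rates that cannot be certified. For exact identification, Carpentier and Locatelli (2016), Degenne (2023) and Goldberger (2026) show that FB must in general lose a logarithmic factor. The hidden leaf in Theorem 6.2 resembles Degenne's positivity example.

Several of our tools come from elsewhere.

- Lepski (1990) and Devroye et al. (2016) merge estimates of different reliability. They use an observable distance between estimates, which our answers lack.
- Safety relative to a baseline appears in Thomas et al. (2015).
- Recovering values from an optimizer's choices is the envelope argument behind the payment formula of Myerson (1981). Babaioff et al. (2015) use it in black-box form.
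- Davis et al. (2021) use proximal penalties to boost confidence in convex optimization.
- The selection step in Appendix C is the biased-coin problem of Grossman and Moshkovitz (2016), which we solve by median elimination (Even-Dar et al., 2006).
- Validation of candidates by direct sampling appears in Zhu et al. (2022), and the linear duel uses the design of Elfving (1952).
- The memorylessness argument in Corollary 7.1 is familiar from Kalai and Vempala (2005).

## B. Analysis of Ratchet

*Proof of Theorem 3.3.* The limits $b_{r,k}$ sum to at most $B$, because $\sum_{r\ge1}1/(r(r+1))=\sum_{k\ge0}1/w_k=1$.

Let $r$ be the least positive integer with $2^r\ge2A\,r(r+1)w_k$, and put $\ell=r(r+1)w_k$. Then $2\le r=O(\ln(Aw_k))$. By the minimality of $r$,
$$2A\ell\le2^r\le4A\ell.$$
Let $L=B/2^r$. If $L<1$, the claimed bound exceeds $3/e>1$. So assume $L\ge1$, in which case stage $r$ is executed.

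The hypothesis on $B$ gives
$$b_{r,k}\ge\frac B{2\ell}+\frac B{2\ell}-1\ge AL+A\ln w_k+C\ge U(\nu,\varepsilon,e^{-L}/w_k).$$
In particular $b_{r,k}\ge1$, so call $(r,k)$ is made. By progress, its output is $\varepsilon$-good except with probability $e^{-L}/w_k\le e^{-L}/2$, whatever its input was.

Every later call belongs to a stage $r-i$ with $i\ge0$. We apply safety to each one, conditionally on its input. The probability that any of them increases the gap is at most
$$\sum_{i\ge0}\sum_{j\ge0}\frac{e^{-2^iL}}{w_j}\le\frac{e^{-L}}{1-e^{-1}}\le2e^{-L}.$$
Hence $\mathbb P(\Delta(\hat z)>\varepsilon)\le3e^{-L}\le3e^{-B/(4A\ell)}$. ∎

## C. From Weak Algorithms to Improvers

*Proof of Theorem 4.1.* Let $\alpha=\varepsilon/(4\Lambda^2)$, and let $\bar T$ be the supremum in the theorem. All calls to the weak algorithm use accuracy $\alpha/2$. The improver makes at most $N$ calls, for a number $N$ given in Step 3, and cuts each off after $\lfloor b/N\rfloor$ pulls. We say that the budget is *ample* if $b\ge N\bar T$.

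A call is *faulty* if it returns an answer that is not $(\alpha/2)$-good in its own instance. It is also faulty if it is cut off although the budget is ample and its instance lies in $N_\varepsilon(\nu)$. Each call is faulty with probability at most $1/50$.

**Step 1: a test.** For $0<\beta\le(3\Lambda+1)\alpha$, define $\mathrm{Test}(y,\beta,\eta)$ as follows. For $i=1,\dots,\Lambda$, make $n=\lceil6\ln(\Lambda/\eta)\rceil$ calls on $\nu^{y,t_i}$, where $t_i=2^{i-1}\beta/\kappa$.

- If more than $n/3$ of them return costly answers, output BAD.
- Otherwise, if more than $n/3$ return cheap answers, continue.
- Otherwise, output UNKNOWN.

If the loop finishes, output GOOD.

We claim that, with probability at least $1-\eta$, all of the following hold:

1. BAD implies $\Delta(y)>\beta-\alpha$.
2. GOOD implies $\Delta(y)\le\Lambda(\alpha+\beta)$.
3. If the budget is ample, the output is not UNKNOWN.

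By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ fewer than $n/3$ calls are faulty at each step. Any group of more than $n/3$ returned answers then contains an $(\alpha/2)$-good one. Choose such a representative at each step. Lemma 3.5(b) gives claim 1, and Lemma 3.5(a) and (c) give claim 2.

Since $\Lambda\ge2$, we have $2\beta\le\Lambda(\alpha+\beta)\le\Lambda(3\Lambda+2)\alpha\le\varepsilon$. So by Lemma 3.5(a), every instance visited lies in $N_\varepsilon(\nu)$. With an ample budget, more than $2n/3$ calls therefore return an answer at each step. This gives claim 3.

A *toss* of $y$ is one run of $\mathrm{Test}(y,2\alpha,1/4)$. Let $q(y)$ be the probability that it outputs GOOD. By the claims,
$$\Delta(y)>3\Lambda\alpha\ \Rightarrow\ q(y)\le\tfrac14,\qquad\quad\Delta(y)\le\alpha\text{ and ample budget}\ \Rightarrow\ q(y)\ge\tfrac34.\tag{5}$$

**Step 2: selecting a challenger.** Let $m=2^R$ be the least power of two with $m\ge10\ln(4/\delta)$. Make $m$ calls on $\nu$ to get a list of $m$ candidates, using any answer when a call is cut off. Then run $R$ rounds. In a round with $s$ candidates, toss each one $1024R^2m/s$ times, and keep the half with the highest frequencies of GOOD. Let $\hat y$ be the last candidate.

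Suppose that the budget is ample. By (5) and Hoeffding's inequality, at least $3/4$ of the initial candidates have $q\ge3/4$, except with probability $e^{-m/10}\le\delta/4$.

Put $\zeta=1/(8R)$. In a given round, call a candidate *misjudged* if its frequency differs from its $q$ by more than $\zeta$. This has probability at most $2e^{-32m/s}$, independently across candidates. So the probability that at least $s/8$ candidates are misjudged is at most
$$2^s\big(2e^{-32m/s}\big)^{s/8}\le e^{-2m}.$$
Summed over the $R$ rounds, this is at most $e^{-m}\le\delta/4$.

Consider a round in which at least $3s/4$ candidates have $q\ge q_0$ and fewer than $s/8$ are misjudged. More than $s/2$ frequencies are at least $q_0-\zeta$, so every kept candidate has such a frequency. Fewer than a quarter of the kept candidates are misjudged, and the others have $q\ge q_0-2\zeta$.

By induction, with an ample budget we have $q(\hat y)\ge3/4-2R\zeta=1/2$ with probability at least $1-\delta/2$.

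**Step 3: the improver.** Toss $\hat y$ another $4m$ times, and run $\mathrm{Test}(z,(3\Lambda+1)\alpha,\delta/4)$. Output $\hat y$ if its frequency of GOOD is at least $3/8$ and the test outputs BAD. Otherwise output $z$.

*Safety.* If $\Delta(\hat y)>3\Lambda\alpha$, then by (5) its frequency reaches $3/8$ with probability at most $e^{-m/8}\le\delta/4$. Except with probability $\delta/4$, BAD implies $\Delta(z)>3\Lambda\alpha$. So the gap increases with probability at most $\delta/2$.

*Progress.* With an ample budget, the following hold together with probability at least $1-\delta$: we have $q(\hat y)\ge1/2$, the frequency of $\hat y$ is at least $3/8$, and claims 1–3 hold for the final test. If that test outputs BAD, we return $\hat y$, whose gap is at most $3\Lambda\alpha\le\varepsilon$ by (5). If it outputs GOOD, we return $z$, whose gap is at most $\Lambda(3\Lambda+2)\alpha\le\varepsilon$.

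The number of calls is at most
$$N=m+(1024R^3+4)\,m\,\Lambda\lceil6\ln(4\Lambda)\rceil+\Lambda\lceil6\ln(4\Lambda/\delta)\rceil=O(\Lambda\ln\Lambda\cdot L\ln^3L).$$
The cost is $N\bar T$. ∎

## D. Duels

We use the following change-of-measure inequality, a consequence of Kaufmann et al. (2016, Lemma 1). Suppose that an algorithm makes a bounded number of pulls, $N_i$ of them on arm $i$. For instances $P,Q$ and an event $E$ determined by its run,
$$\sum_i\mathbb E_P[N_i]\,\mathrm{KL}(P_i,Q_i)\ge\mathbb P_P(E)\ln\frac1{\mathbb P_Q(E)}-\ln2.\tag{6}$$

In the linear setting, let $\|u\|_X=\min\{\|a\|_1:\ u=\sum_ia_ix_i\}$.

**Lemma D.1.** *In the setting of Theorem 5.1, let $\eta\le1/100$ and $T=T(\theta,\alpha,\eta)$. For any $y,z\in\mathcal Z$, put $G=\alpha+(\Delta(y)\vee\Delta(z))$. Then*
$$\|y-z\|_X^2\,\ln(1/\eta)\le6\,TG^2.$$

*Proof.* Let $u=y-z\ne0$. By duality, there is $h$ with $\max_i|\langle x_i,h\rangle|\le1$ and $\langle u,h\rangle=\|u\|_X$. Let $M=\langle y+z,h\rangle/2$, and consider the events
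$$E_-=\{\tau\le T,\ \langle\hat z,h\rangle\le M\},\qquad E_+=\{\tau\le T,\ \langle\hat z,h\rangle\ge M\}.$$
Under $\theta$, one of them has probability at least $0.49$.

Fix $s>2G/\|u\|_X$. Under $\theta+sh$, on $E_-$, the value of $y$ exceeds that of $\hat z$ by at least $s\|u\|_X/2-\Delta(y)>\alpha$. So $E_-$ has probability at most $\eta$ under $\theta+sh$. Likewise, comparing $\hat z$ with $z$ shows that $E_+$ has probability at most $\eta$ under $\theta-sh$.

Apply (6) to the run truncated at $\lfloor T\rfloor$ pulls. Each pull contributes at most $s^2/2$, so
$$Ts^2/2\ge0.49\ln(1/\eta)-\ln2\ge\tfrac13\ln(1/\eta).$$
Letting $s$ decrease to $2G/\|u\|_X$ proves the lemma. ∎

*Proof of Theorem 5.1.* Let $\alpha=\varepsilon/3$, $\eta=\delta/100$ and $n=\lfloor b/2\rfloor-d$. Run $\mathcal A(\alpha,\eta)$ for at most $\lfloor b/2\rfloor$ pulls. Return $z$ if it does not stop, if its output $y$ equals $z$, or if $n\le0$.

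Otherwise write $y-z=\sum_ia_ix_i$, with $\|a\|_1=\|y-z\|_X$ and at most $d$ nonzero coefficients. A basic optimal solution of the linear program has this form. Pull arm $i$ exactly $\lceil n|a_i|/\|a\|_1\rceil$ times, which takes at most $n+d$ pulls in total. Let $\hat D=\sum_{i:a_i\ne0}a_i\bar X_i$, where $\bar X_i$ is the sample mean of arm $i$.

The estimate $\hat D$ is Gaussian, with mean $D=\Delta(z)-\Delta(y)$ and variance at most $\|y-z\|_X^2/n$. With
$$W=\|y-z\|_X\sqrt{2\ln(1/\eta)/n},$$
we have $|\hat D-D|\le W$ with probability at least $1-2\eta$. Return $y$ if $\hat D>W$, and $z$ otherwise. This rule is safe.

Now let $b\ge U$, so that $n>200\,T(\theta,\alpha,\eta)$. With probability at least $1-4\eta$, the FC run stops, $\Delta(y)\le\alpha$, and the estimate is accurate if one is made. The only case to check is that we return $z$ and $\Delta(z)>\alpha$. Lemma D.1 then gives $W\le(\alpha+\Delta(z))/4$. Hence
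$$\Delta(z)\le\alpha+2W\le\tfrac32\alpha+\tfrac12\Delta(z),$$
and so $\Delta(z)\le3\alpha=\varepsilon$. ∎

*Proof of Theorem 5.2.* Run $\mathcal A(\varepsilon/2,\delta/4)$ for at most $\lfloor b/2\rfloor$ pulls, and let $n=\lfloor b/4\rfloor$. Return $z$ if the run does not stop or if $n=0$. Otherwise pull the arms of its output $y$ and of $z$ exactly $n$ times each.

The difference $\hat D$ of the sample means is within $W=\sqrt{4\ln(4/\delta)/n}$ of $\Delta(z)-\Delta(y)$ with probability at least $1-\delta/2$. Return $y$ if $\hat D>W$, and $z$ otherwise. This rule is safe.

If $b\ge U$, then $W\le\varepsilon/4$. Also, except with probability $\delta/2$, the FC run stops with $\Delta(y)\le\varepsilon/2$. On both events, the output has gap at most $\Delta(y)+2W\le\varepsilon$. ∎

*Proof of Corollary 5.3.* For the first implication, run the FB algorithm with budget $\lceil h\ln(3/\delta)\rceil$.

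For the second, use the improver of Theorem 5.2. In place of $\mathcal A$, call the algorithm given by (FC) for accuracy $\varepsilon/2$, failure rate $\delta/4$ and $h=(b/2-2)/\ln(12/\delta)$. Return $z$ if $h\le0$.

This algorithm stops within $\lfloor b/2\rfloor$ pulls, and safety is unaffected. Its guarantee applies to $\nu$ once $h\ge H_{\varepsilon/2}(\nu)$. So the improver has cost $O(H_{\varepsilon/2}(\nu)\ln(12/\delta))$.

Theorem 3.3 now gives the bound for all $B$ above a threshold of order $\tilde O(H_{\varepsilon/2}(\nu))$. Enlarging the complexity to that threshold makes the bound trivial for smaller $B$. ∎

## E. Lower Bounds

By (6), if $\mathbb P_P(E)\ge1/2$ and the left side of (6) is at most $I$, then
$$\mathbb P_Q(E)\ge\tfrac14e^{-2I}.\tag{7}$$

*Proof of Theorem 6.1.* Let $\nu$ have means $(-\gamma,0)$, and let $\nu'$ have means $(\gamma/D,0)$.

When $\varepsilon\ge\gamma/D$, arm 2 is $\varepsilon$-good in both instances, and the FC algorithm outputs it at once. Otherwise it pulls arm 1 exactly $\lceil8\gamma^{-2}\ln(1/\delta)\rceil$ times, and outputs arm 1 if and only if the sample mean exceeds $-\gamma/2$. This algorithm is strong.

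Each pull contributes at most $2\gamma^2$ to the left side of (6). Apply (7) with $P=\nu'$, $Q=\nu$ and $E=\{\hat z=1\}$. ∎

*Proof of Theorem 6.2.* In $\nu_j$, leaf $j$ of move 1 has mean $-1$, and all other leaves have mean $0$. In $\nu'$, every leaf of move 1 has mean $n^{-1/2}$, and the leaf of move 2 has mean $0$. Thus move 1 is best in $\nu'$ and has gap $1$ in every $\nu_j$.

The FC algorithm first estimates two leaves to within $\varepsilon/4$, with total failure probability $\delta/2$: the first leaf of move 1, and the leaf of move 2. If the first estimate exceeds the second by at most $\varepsilon/2$, it outputs move 2. When the estimates are accurate, this output is $\varepsilon$-good, because the value of move 1 is at most the mean of any of its leaves. Otherwise the algorithm estimates all leaves to within $\varepsilon/2$, with failure probability $\delta/2$, and outputs the move that looks best.

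This algorithm is strong. On each $\nu_j$, it stops after its first step with probability at least $1-\delta/2$. This proves the first claim.

For the second, choose a leaf $j$ of move 1 with $\mathbb E_{\nu'}[N_j]\le B/n$. With $P=\nu'$ and $Q=\nu_j$, the left side of (6) is at most
$$\frac{B}{2n}+\frac Bn\cdot\frac{(1+n^{-1/2})^2}{2}\le\frac{5B}{2n}.$$
Apply (7) to $E=\{\hat z=1\}$. ∎
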